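\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\pp}{\varphi}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\epsilon}
\newcommand{\xon}{\underline{x}}
\newcommand{\xbo}{\overline{x}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{\Large\textbf{Condensation of globally pulse-coupled oscillators whose phase response is larger at threshold than at reset}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ identical oscillators with all-to-all pulse coupling and a smooth, order-preserving response to pulses. The synchronization criteria of Mirollo--Strogatz and Aeyels--Wylleman restrict the slope of the infinitesimal phase response curve (iPRC) $Z$ at every phase. We assume only $Z(1)>Z(0)$. If a cluster of $M$ oscillators emits a pulse of strength $\eps M$, and $N\eps$ is bounded, then for almost every initial condition the final cluster sizes satisfy $\sum_i\sqrt{M_i}\le C\sqrt{N\log N}$. All but a fraction $\delta$ of the oscillators thus end up in $O(\delta^{-1}\log N)$ clusters. The logarithm disappears, and a macroscopic cluster forms, if a firing cluster feels its own pulse or if pulses have no effect at reset. For integrate-and-fire models no bound on the coupling is needed. The conclusion fails if $Z(1)<Z(0)$ and $N\eps$ is small. The exponent $1/2$ in the resulting bound on the number of clusters is optimal over $C^2$-bounded classes of iPRCs, even under the Aeyels--Wylleman condition. For responses generated by the flow of $Z$, with self-pulse and small $N\eps$, we also obtain an explicit constant and a condition on $Z'''$ for complete synchronization.
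\end{abstract}

\section{Introduction}\label{sec:intro}

A pulse-coupled oscillator runs freely until it reaches a threshold. It then fires, is reset, and shifts the phases of the other oscillators. Those that are pushed to threshold are \emph{absorbed}. If the oscillators are identical and coupled all-to-all, they fire together with the sender from then on. The population therefore coarsens into clusters, and the basic question is how far this process goes. Must large clusters form? Which property of a single oscillator is responsible?

We represent each oscillator by a phase $\pp\in[0,1]$, with reset at $0$ and threshold at $1$. A pulse of small strength $s$ shifts the phase by approximately $sZ(\pp)$, where $Z$ is the infinitesimal phase response curve (iPRC). For a class of models that contains Peskin's pacemaker model~\cite{Peskin}, Mirollo and Strogatz~\cite{MS} proved that almost every initial condition leads to a single cluster if
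\begin{equation}\label{MS}
Z'(\pp)>0,\qquad \pp\in[0,1].
\end{equation}
Their argument allows clusters to emit stronger pulses than single cells. Aeyels and Wylleman~\cite{AW} replaced \eqref{MS} by
\begin{equation}\label{AW}
Z'(\pp)+Z'(1-\pp)>0,\qquad \pp\in[0,1],
\end{equation}
for weak and \emph{non-additive} pulses, meaning that a cluster acts as a single cell whatever its size. Both proofs show that the return map expands volume everywhere, and both constrain $Z$ at every phase.

Much less is known for excitatory responses of general shape; see the survey~\cite{MSS}. The global theory of the mean-field equation in~\cite{MSep,CDRZ} mainly concerns monotone responses. Coarsening under \emph{additive} pulses, whose strength is proportional to the cluster size, has been solved in special models~\cite{OKS,OK}. For general integrate-and-fire cells, Calamai, Olmi, Politi and Torcini~\cite{CPT,OPT} found that the jump of the velocity field between threshold and reset governs the short-wavelength part of the spectrum of the splay state. That result concerns the linearization at one periodic orbit.

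We show that the same jump controls the global nonlinear dynamics. Our only assumption on the shape of the iPRC is
\begin{equation}\label{jump}
\Delta\equiv Z(1)-Z(0)>0,
\end{equation}
which says that \eqref{AW} holds \emph{on average}. Consider additive pulses of bounded total strength. For almost every initial condition the final cluster sizes satisfy
\begin{equation}\label{law}
\sum_i\sqrt{M_i}\le C\sqrt{N\log N},
\end{equation}
with $C$ independent of $N$. Most of the population then lies in $O(\log N)$ clusters, an outcome that we call \emph{condensation}. The logarithm is absent if a firing cluster feels its own pulse, and also if pulses have no effect at phase $0$. These statements are cases of Theorem~\ref{thm:main}, in which the pulse strength may depend on the firing cluster in any way.

The sign in \eqref{jump} is essential: for $\Delta<0$ and weak total coupling, an open set of initial conditions produces no absorption at all. Condensation also cannot be upgraded to synchronization. We construct iPRCs, depending on $N$ but bounded in $C^2$, for which $\sqrt N$ clusters coexist stably at weak coupling. They satisfy \eqref{AW}, so the theorem of~\cite{AW} does not extend to additive pulses.

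When the response is generated by the flow of $Z$, as it is for integrate-and-fire cells, the estimates can be made explicit in terms of $Z'''$. With self-pulse and weak total coupling this gives a lower bound on the largest cluster (Theorem~\ref{thm:constant}) and a criterion for complete synchronization (Theorem~\ref{thm:sync}).

The proofs start from the volume argument of~\cite{MS,AW}, but they do not need expansion at every point. Up to a bounded error, the Jacobian of a round of firings is the product of the factors by which the gaps between clusters are stretched. Under \eqref{jump} many gaps lose length each time they pass the threshold. An orbit that avoids absorption has to restore that length by stretching, so volume expands along it.

\section{Networks of oscillators}\label{sec:networks}

We first describe the oscillators and their coupling. We then write the dynamics in terms of the gaps between clusters.

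\subsection{Response of an oscillator to a pulse}

Between pulses the phase increases at unit speed. A pulse of strength $s>0$ moves the phase $\pp$ to $\ka_s(\pp)$, where $\ka_s$ is the phase transition curve (PTC). The iPRC is $Z=\partial_s\ka_s|_{s=0}$, with end values understood as limits, and we suppose $Z(0)\ge0$ and $Z(1)>0$.

Throughout, there are constants $\bar s\in(0,\infty]$ and $B>0$ such that $\ka_s\equiv1$ for $s\ge\bar s$, while for $0<s<\bar s$ the following hold.
\begin{enumerate}
\item[H1.] For some $u(s)\in(0,1)$ and $v(s)\in[0,1)$, the map $\ka_s$ is an increasing $C^1$ diffeomorphism from $[0,1-u(s)]$ onto $[v(s),1]$, and $\ka_s=1$ on $[1-u(s),1]$.
\item[H2.] On $[0,1-u(s)]$, the function $\log\ka_s'$ has supremum norm at most $Bs$ and total variation at most $Bs$.
\item[H3.] $u(s),v(s)\le Bs$, \ $|u(s)-Z(1)s|\le Bs^2$ \ and \ $|v(s)-Z(0)s|\le Bs^2$.
\end{enumerate}
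Here $u(s)$ is the width of the absorbing window and $v(s)$ is the advance at reset. Assumptions H2 and H3 only express regularity. By Taylor's formula, H1--H3 hold for the PTCs of \cite[Sec.~2.1]{AW} whenever $(s,\pp)\mapsto\ka_s(\pp)$ is $C^3$ with $\ka_s'>0$ on the closure of the non-absorbing region.

\subsection{Network model}

A \emph{cluster} is a maximal set of oscillators with the same phase. A \emph{pulse law} assigns a strength $s(G)>0$ to each nonempty set $G$ of oscillators. The law is \emph{additive} if $s(G)=\eps|G|$ and \emph{non-additive} if $s(G)=\eps$.

When a cluster $G$ reaches phase $1$, it fires with strength $s=s(G)$. Every other cluster moves from $\pp$ to $\ka_s(\pp)$. Those that arrive at $1$ merge with $G$ and emit no pulse at that instant. The merged cluster is reset to a phase $r(s)$, for which we consider two rules:
\[
\text{\emph{plain reset}:}\quad r(s)=0,\qquad\qquad
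\text{\emph{self-pulse}:}\quad r(s)=\ka_s(0)=v(s).
\]
The first is the rule of~\cite{MS,AW}. In the second, the sender feels the pulse just after its reset, as is natural when cells interact through a common field. If $v\equiv0$ the two rules coincide. \emph{Every result for self-pulse therefore also holds for plain reset when pulses have no effect at phase $0$.}

Clusters never split, so the partition into clusters is constant after finitely many firings. Let $s_1,\dots,s_n$ be the strengths of the \emph{final} clusters, and put
\begin{equation}\label{neff}
K=\sum_{i=1}^n s_i,\qquad \rho=\frac{\max_i s_i}{\min_i s_i},\qquad
\neff=\frac1K\Big(\sum_{i=1}^n\sqrt{s_i}\Big)^2 .
\end{equation}
We call $\neff\in[1,n]$ the \emph{effective number of clusters}. The network \emph{synchronizes} if $n=1$. For non-additive pulses $\neff=n$. For additive pulses $K=N\eps$, $\rho\le N$ and $\neff=(\sum_i\sqrt{M_i})^2/N$. ``Almost every'' refers to Lebesgue measure on the initial phases in $[0,1)^N$.

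\subsection{Integrate-and-fire oscillators and generated PTCs}\label{subsec:IF}

Let $Z\in C^2[0,1]$ with $Z(0)\ge0$ and $Z(1)>0$. The PTC \emph{generated by} $Z$ sends $\pp$ to the solution at time $s$ of $\dot x=Z(x)$, $x(0)=\pp$, stopped on reaching $1$. Here $\bar s=\int_0^1d\pp/Z$ if $Z$ is positive on $[0,1]$, and $\bar s=\infty$ otherwise. Outside the absorbing window,
\[
\ka_s(\pp)-\pp=\int_0^sZ(\ka_t(\pp))\,dt,\qquad
\log\ka_s'(\pp)=\int_0^sZ'(\ka_t(\pp))\,dt .
\]
Since each $\ka_t$ is increasing, H1--H3 follow, with $B$ depending only on a bound for $\|Z\|_{C^2}$.

An integrate-and-fire (IF) oscillator has a state $x\in[\xon,\xbo]$ that obeys $x'=F(x)$, with $F$ positive and $C^2$. A pulse replaces $x$ by $\min(x+s,\xbo)$. Let $T$ be the period and $x=f(\pp)$ the state at phase $\pp$. Then the PTC is generated by $Z=1/(TF\circ f)$, with $\bar s=\xbo-\xon$, and
\begin{equation}\label{Fjump}
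\Delta>0\quad\Longleftrightarrow\quad F(\xbo)<F(\xon).
\end{equation}

\subsection{Gaps and firing maps}\label{subsec:gaps}

Consider $n\ge2$ clusters, numbered in the order in which they will fire, with strengths $s_1,\dots,s_n<\bar s$ of sum $K$. Cluster indices are read modulo $n$, and we write $\ka_i,u_i,v_i,r_i$ for the data belonging to $s_i$. As long as there is no absorption the cyclic order is preserved, and firing number $k$ is produced by cluster $k$.

\emph{Gap} $i$ is the arc of the phase circle between cluster $i$ and its follower $i+1$. Let $g_i(k)$ be its length just before firing $k$. The vector $g(k)$ lies in the simplex
\[
\Sigma_n=\Big\{g\in(0,1)^n:\ \sum_i g_i=1\Big\}.
\]
We denote by $\vol$ the Lebesgue measure in any $n-1$ of these coordinates.

Just before firing $k$ the phases are $1=\pp_k>\pp_{k+1}>\dots>\pp_{k+n-1}>0$. With $\pp_{k+n}=0$, gap $j$ is the interval $[\pp_{j+1},\pp_j]$ for $k\le j\le k+n-1$. The firing causes no absorption precisely when $g_k(k)>u_k$. In that case, let $e^{a_i(k)}$ be the difference quotient of $\ka_k$ over the part of gap $i$ that lies in $[0,1-u_k]$. The firing map is then
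\begin{equation}\label{update}
g_i(k+1)=
\begin{cases}
e^{a_i(k)}\,(g_i(k)-u_k)+r_k, & i\equiv k,\\
e^{a_i(k)}\,g_i(k)+v_k-r_k, & i\equiv k-1,\\
e^{a_i(k)}\,g_i(k), & \text{otherwise.}
\end{cases}
\end{equation}
By the mean value theorem, $a_i(k)$ is the value of $\log\ka_k'$ at a point of gap $i$. These points are ordered as the gaps are, so H2 gives
\begin{equation}\label{avar}
|a_i(k)|\le Bs_k,\qquad \sum_{i=1}^n|a_{i+1}(k)-a_i(k)|\le 2Bs_k .
\end{equation}

\begin{defn}
Let $A\subset\Sigma_n$ be the set of vectors $g(1)$ from which no absorption ever occurs. It is a countable intersection of open sets. The sequence $(s_1,\dots,s_n)$ is \emph{persistent} if $\vol(A)>0$.
\end{defn}

The next lemma is the induction over absorptions of \cite{MS} and \cite[Sec.~3.2]{AW}, in the form that we need.

\begin{lem}\label{lem:reduction}
For almost every initial condition, either the network synchronizes or the strengths of the final clusters, in firing order, form a persistent sequence.
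\end{lem}

\begin{proof}
Just before a firing, the state consists of an ordered partition of the oscillators and the phases of the non-firing clusters. Suppose that exactly $l\ge1$ of these clusters escape absorption. The next state is obtained by projecting onto their $l$ phases, applying the diffeomorphism $\ka_s$ to each, and making an invertible affine change of variables. Hence a null set of states with at least two clusters has a null preimage. The same holds for the passage from the initial phases to the first firing.

There are finitely many ordered partitions. The sets $A$ that belong to the non-persistent ones are null. So is the set of initial conditions that reach one of them after some finite number of firings.
\end{proof}

\section{Main theorems}\label{sec:main}

By Lemma~\ref{lem:reduction}, our task is to find out which sequences can be persistent. We write $x^+=\max(x,0)$.

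\subsection{Absorption and condensation}

\subsubsection{Jacobian determinant of a firing}

On the open set $\{g_k>u_k\}$ the firing map is injective and $C^1$. Take as coordinates the phases relative to cluster $k$, which are related to the gaps by a unimodular linear map. The firing acts as $\pp_j\mapsto\ka_k(\pp_j)-r_k$, so its Jacobian determinant is
\[
J_k=\prod_{j=k+1}^{k+n-1}\ka_k'(\pp_j).
\]

\begin{lem}\label{lem:volume}
If $\sum_{k=1}^{mn}\log J_k\to\infty$ as $m\to\infty$, uniformly on $A$, then $\vol(A)=0$.
\end{lem}

\begin{proof}
The composition of the first $mn$ firing maps is injective and $C^1$ on an open set containing $A$. It takes values in $\Sigma_n$, so $\int_A J_1\cdots J_{mn}\,d\vol\le\vol(\Sigma_n)$.
\end{proof}

We compare $J_k$ with the stretching of the gaps through the \emph{distortion}
\[
\delta_k=\sum_{i=1}^na_i(k)-\log J_k
=a_k(k)+\sum_{j=k+1}^{k+n-1}\big(a_j(k)-\log\ka_k'(\pp_j)\big).
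\]
The $j$th term of the last sum is a difference of two values of $\log\ka_k'$ within gap $j$. The gaps do not overlap, so H2 gives
\begin{equation}\label{denjoy}
\delta_k\le 2Bs_k .
\end{equation}
This is the bounded-variation estimate familiar from Denjoy's theory of circle maps~\cite{dMvS}. The bound does not involve $n$.

\subsubsection{Surviving gaps must be stretched}

Gap $i$ passes the threshold during firings $i$ and $i+1$. It loses $u_i$ and gains $r_i+v_{i+1}-r_{i+1}$. Allowing for the stretching during these two firings, we define its \emph{net loss} as
\begin{equation}\label{loss}
c_i=u_i-e^{B(s_i+s_{i+1})}\,(r_i+v_{i+1}-r_{i+1}).
\end{equation}
With plain reset, $c_i$ is typically negative when a light cluster is followed by a much heavier one. Such a gap can survive while being compressed. We control it by comparison with the nearest preceding gap that has a nonnegative loss.

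\begin{prop}\label{prop:key}
Let $(s_1,\dots,s_n)$ be persistent, and suppose that $c_i\ge0$ for at least one $i$. Let $L\ge0$ be the largest number of cyclically consecutive indices with $c_i<0$. Let $d$ be a function such that $\delta_k\le d(s_k)$ at every firing without absorption. Then
\begin{equation}\label{key}
e^{-2BK}\Big(\sum_{i=1}^n\sqrt{c_i^+}\Big)^2\le\sum_{i=1}^nd(s_i)+2BKL .
\end{equation}
\end{prop}

\begin{proof}
Follow an orbit starting in $A$ for $m$ rounds, and put
\[
\bar a_i=\frac1m\sum_{k=1}^{mn}a_i(k),\qquad 1\le i\le n .
\]
Terms $o(1)$ below tend to zero as $m\to\infty$, uniformly on $A$. By \eqref{avar} and the definition of $\delta_k$,
\begin{equation}\label{abar}
\sum_{i=1}^n|\bar a_{i+1}-\bar a_i|\le2BK,\qquad
\frac1m\sum_{k=1}^{mn}\log J_k\ge\sum_{i=1}^n\bar a_i-\sum_{i=1}^nd(s_i).
\end{equation}

\emph{Step 1: one gap.} Let $k\equiv i$, $a=a_i(k)$ and $a'=a_i(k+1)$. The numbers $r_i$ and $v_{i+1}-r_{i+1}$ are nonnegative. Thus \eqref{update} and \eqref{avar} give
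\[
g_i(k+2)=e^{a+a'}(g_i(k)-u_i)+e^{a'}r_i+v_{i+1}-r_{i+1}\le e^{a+a'}(g_i(k)-c_i).
\]
The next $n-2$ firings only multiply this gap by their stretching factors. Since $\log(1-x)\le-x$ for all $x<1$,
\[
\log\frac{g_i(k+n)}{g_i(k)}\le\sum_{k'=k}^{k+n-1}a_i(k')-\frac{c_i}{g_i(k)} .
\]
Sum this over $k=i+pn$ with $0\le p<m$. The left side telescopes to a quantity larger than $\log u_i$, because $u_i<g_i(k)<1$ whenever $k\equiv i$. The sum of the terms $a_i(k')$ differs from $m\bar a_i$ by at most $2BK$. Therefore
\begin{equation}\label{onegap}
\bar a_i\ge\frac1m\sum_{p=0}^{m-1}\frac{c_i}{g_i(i+pn)}-o(1).
\end{equation}

\emph{Step 2: gaps with $c_i\ge0$.} By \eqref{update} and \eqref{avar},
\[
g_i(i+pn)\le e^{BK}g_i(1+pn)\quad(i<n),\qquad
g_n(n+pn)\le e^{BK}\big(g_n(1+pn)+v_1\big).
\]
Hence $\sum_ig_i(i+pn)\le e^{BK}(1+BK)\le e^{2BK}$. Applying the Cauchy--Schwarz inequality for each $p$ in \eqref{onegap}, we obtain
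\begin{equation}\label{pos}
\sum_{i:\,c_i\ge0}\bar a_i\ge e^{-2BK}\Big(\sum_i\sqrt{c_i^+}\Big)^2-o(1).
\end{equation}

\emph{Step 3: gaps with $c_i<0$.} Let $j+1,\dots,j+l$ be a maximal run of such indices. Then $l\le L$ and $c_j\ge0$, so $\bar a_j\ge-o(1)$ by \eqref{onegap}. Every $i$ in the run satisfies
\[
\bar a_i\ge-\sum_{t=j}^{j+l-1}|\bar a_{t+1}-\bar a_t|-o(1).
\]
Different runs involve disjoint sets of indices $t$. The first inequality in \eqref{abar} now gives
\begin{equation}\label{neg}
\sum_{i:\,c_i<0}\bar a_i\ge-2BKL-o(1).
\end{equation}

If \eqref{key} failed, then \eqref{abar}, \eqref{pos} and \eqref{neg} would make $\sum_{k\le mn}\log J_k$ grow at least linearly in $m$, uniformly on $A$. By Lemma~\ref{lem:volume} this contradicts persistence.
\end{proof}

\subsubsection{Main result}

\begin{thm}\label{thm:main}
Assume H1--H3 and $Z(1)>Z(0)$, and let $K_0>0$. There is a constant $C$, depending only on $B$, $Z(0)$, $Z(1)$ and $K_0$, with the following property. For every $N$, every pulse law and almost every initial condition, if the final clusters have total strength $K\le K_0$, then
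\[
\neff\le
\begin{cases}
C\,(1+\log\rho)&\text{with plain reset,}\\
C&\text{with self-pulse.}
\end{cases}
\]
\end{thm}

\begin{proof}
We take $C\ge1$, so by Lemma~\ref{lem:reduction} it suffices to treat a persistent sequence with $K\le K_0$. By H3 and \eqref{jump} there are $s_0,\alpha>0$ and $q\in(0,1)$, depending only on $B,Z(0),Z(1)$, such that
\[
u(s)\ge\alpha s,\qquad e^{2Bs_0}v(s)\le q\alpha s\qquad(s\le s_0,\ s<\bar s).
\]
Call $i$ \emph{regular} if $s_i,s_{i+1}\le s_0$. At most $2K/s_0$ indices are irregular. By the Cauchy--Schwarz inequality they contribute at most $K\sqrt{2/s_0}$ to $\sum_i\sqrt{s_i}$.

Put $i'=i+1$ for plain reset and $i'=i$ for self-pulse. For regular $i$, definition \eqref{loss} gives
\begin{equation}\label{regular}
c_i\ge\alpha(s_i-qs_{i'}),
\end{equation}
and hence $\sqrt{s_i}\le\sqrt{c_i^+/\alpha}+\sqrt q\,\sqrt{s_{i'}}$. Summing over all indices, we find
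\begin{equation}\label{sums}
(1-\sqrt q)\sum_i\sqrt{s_i}\le\frac1{\sqrt\alpha}\sum_i\sqrt{c_i^+}+K\sqrt{2/s_0}.
\end{equation}
If all $c_i$ are negative, this already bounds $\neff$ by a constant. Otherwise we apply Proposition~\ref{prop:key} with $d(s)=2Bs$, as \eqref{denjoy} allows, and get
\[
\Big(\sum_i\sqrt{c_i^+}\Big)^2\le2Be^{2BK_0}\,K\,(1+L).
\]
Together with \eqref{sums} this yields $\neff\le C'(1+L)$, where $C'$ depends only on $B,Z(0),Z(1),K_0$.

It remains to bound $L$. With self-pulse, \eqref{regular} shows that $c_i>0$ for every regular $i$, so $L\le2K_0/s_0$. With plain reset, a regular index with $c_i<0$ has $s_i<qs_{i+1}$. If $l$ such indices are consecutive, then $q^{-l}\le\rho$. The irregular indices cut a run of negative losses into at most $1+2K_0/s_0$ blocks of this kind, so
\[
L\le\Big(1+\frac{2K_0}{s_0}\Big)\Big(1+\frac{\log\rho}{\log(1/q)}\Big).\qedhere
\]
\end{proof}

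\begin{cor}\label{cor:additive}
Under the assumptions of Theorem~\ref{thm:main}, let the pulses be additive with $N\eps\le K_0$. Put $\Lambda=C(1+\log N)$ for plain reset and $\Lambda=C$ for self-pulse. For almost every initial condition, the final sizes $M_1\ge\dots\ge M_n$ satisfy
\[
n\le\sum_i\sqrt{M_i}\le\sqrt{\Lambda N},\qquad M_1\ge\frac N\Lambda,\qquad
\sum_{i>j}M_i\le\frac{\Lambda N}{j}\quad(j\ge1).
\]
\end{cor}

\begin{proof}
The first claim restates $\neff\le\Lambda$. The second follows from $N\le\sqrt{M_1}\sum_i\sqrt{M_i}$. For the third, use $i\sqrt{M_i}\le\sqrt{\Lambda N}$ and $\sum_{i>j}i^{-2}\le1/j$.
\end{proof}

\begin{rem}
The proof uses no information on the motion of the final clusters, which need not be periodic. Nor does it use averaging in the coupling strength.
\end{rem}

\subsection{An explicit constant}\label{subsec:constant}

In this subsection and the next, the PTC is generated by $Z\in C^3[0,1]$. Put
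\[
D=\frac12\int_0^1x(1-x)\,Z'''(x)^+\,dx,\qquad
D_1=\frac12\int_0^1(1-x)^2\,Z'''(x)^+\,dx .
\]
The third derivative of a vector field is the infinitesimal Schwarzian derivative of its flow. The following lemma is a form of the classical relation between the Schwarzian and the distortion of cross-ratios~\cite{dMvS}.

\begin{lem}\label{lem:distortion}
Consider a firing of strength $s$ without absorption. Let $\delta$ be its distortion, let $\pp$ be the largest phase of a receiving cluster, and write $u=u(s)$, $v=v(s)$ and $y=\pp/(1-u-\pp)$. Then
\[
\delta=\log\frac{1-v}{1-u}+R,\qquad R\le Ds .
\]
If $u+v<1$, then also $R\le e^{Bs}(1-u-v)^{-1}D_1\,sy$.
\end{lem}

\begin{proof}
For $a<b$ let $Z[a,b]=(Z(b)-Z(a))/(b-a)$. Let $w_{a,b}(x)=\frac{(x-a)(b-x)}{2(b-a)}$ on $[a,b]$, and $w_{a,b}=0$ elsewhere. This function increases when the interval is enlarged. Two integrations by parts give
\begin{equation}\label{trap}
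\tfrac12\big(Z'(a)+Z'(b)\big)-Z[a,b]=\int_0^1w_{a,b}\,Z'''\,dx .
\end{equation}
Let $x_1<\dots<x_{n-1}=\pp$ be the phases of the receivers, and put $x_0=0$ and $x_n=1-u$. Write $x_j(t)=\ka_t(x_j)$ for $0\le t\le s$. The length of an interval $[a,b]$ carried by the flow has logarithmic derivative $Z[a,b]$. Hence, with all points taken at time $t$,
\[
R=\int_0^s\Big(\sum_{j=0}^{n-1}Z[x_j,x_{j+1}]-\sum_{j=1}^{n-1}Z'(x_j)-Z[x_0,x_n]\Big)dt .
\]
By \eqref{trap} this equals $\int_0^s\int_0^1W_tZ'''\,dx\,dt$, where
\[
W_t=w_{x_0(t),x_n(t)}-\sum_{j=0}^{n-1}w_{x_j(t),x_{j+1}(t)} .
\]
Since $0\le W_t\le w_{0,1}$, we have $R\le Ds$.

For the second bound put $a=x_0(t)$, $c=x_{n-1}(t)$ and $b=x_n(t)$. On $[a,b]$,
\[
W_t(x)\le\frac{(b-x)^2}{2(b-a)}\cdot\frac{c-a}{b-c}.
\]
Indeed, equality holds on $[c,b]$, and on $[a,c]$ the right side is at least $w_{a,b}(x)$. Finally $b\le1$, $b-a\ge1-u-v$, and $(c-a)/(b-c)\le e^{Bs}y$ by H2.
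\end{proof}

\begin{thm}\label{thm:constant}
Let the PTC be generated by $Z\in C^3[0,1]$ with $\Delta>0$. Assume either self-pulse with an arbitrary pulse law, or plain reset with non-additive pulses. There are $K_1,C_1>0$, depending only on $Z$, such that for every $N$ and almost every initial condition with $K\le K_1$,
\begin{equation}\label{explicit}
\neff\le1+\frac D\Delta+C_1K .
\end{equation}
In particular, with self-pulse, additive pulses and $N\eps\le K_1$, the largest final cluster almost surely contains at least a fraction $(1+D/\Delta+C_1N\eps)^{-1}$ of the population.
\end{thm}

\begin{proof}
Consider a persistent sequence. In both cases \eqref{loss} and H3 give $c_i=\Delta s_i\,(1+O(K))$. For small $K$ all $c_i$ are therefore positive, and $L=0$. By Lemma~\ref{lem:distortion} we may take $d(s)=(\Delta+D)s+O(s^2)$. Inequality \eqref{key} becomes
\[
(1-O(K))\,\Delta K\,\neff\le(\Delta+D)K+O(K^2),
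\]
with implied constants depending only on $Z$. This gives \eqref{explicit}. The last claim follows as in Corollary~\ref{cor:additive}.
\end{proof}

Proposition~\ref{prop:constant} below shows that the bound $1+D/\Delta$ is sharp at every integer value.

\subsection{Synchronization}

Even for $D=0$, estimate \eqref{explicit} leaves room for small clusters next to a giant one. They are excluded by a condition under which every single firing expands the weighted volume $d\vol/(g_1\cdots g_n)$. The weight plays the role of a density function in the sense of Rantzer~\cite{Rantzer}.

\begin{thm}\label{thm:sync}
Let the PTC be generated by $Z\in C^3[0,1]$, and assume self-pulse.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{synccond}
\frac12\int_0^1(1-x)^2\,Z'''(x)^+\,dx<Z(1)-Z(0).
\end{equation}
Then there is $s_*>0$, depending only on $Z$, such that every network whose pulse strengths are all at most $s_*$ synchronizes for almost every initial condition.
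\item[(b)] If $Z(0)=0<Z(1)$ and $Z'''\le0$, the same conclusion holds for every pulse law, with no bound on the strengths. In this case self-pulse and plain reset coincide.
\end{enumerate}
\end{thm}

\begin{proof}
We show that no sequence is persistent. For a firing without absorption put
\[
\Gamma_k=\log J_k-\sum_{i=1}^n\log\frac{g_i(k+1)}{g_i(k)} .
\]
Use the notation of Lemma~\ref{lem:distortion} for this firing, and let $\psi=\ka_s(\pp)$ and $y'=(\psi-v)/(1-\psi)$. We have $g_k(k)=1-\pp$ and $e^{a_k(k)}=(1-\psi)/(1-u-\pp)$. Since $r=v$, all other gaps are simply stretched, and \eqref{update} gives
\[
\Gamma_k=-\delta_k+\log\frac{1-\pp}{1-u-\pp}-\log\frac{1-\psi+v}{1-\psi}.
\]
Direct computation shows that
\[
1+uy=(1-u)\frac{1-\pp}{1-u-\pp},\qquad 1+vy'=(1-v)\frac{1-\psi+v}{1-\psi}.
\]
Hence, by Lemma~\ref{lem:distortion} and H2,
\begin{equation}\label{Gamma}
\Gamma_k=\log\frac{1+uy}{1+vy'}-R,\qquad y'\le e^{Bs}y .
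\end{equation}

In case (b) we have $v=0$ and $R\le0$, so $\Gamma_k\ge\log(1+uy)$.

In case (a), choose $\alpha<Z(1)$, $\beta>Z(0)$ and $D_2>D_1$ with $\alpha-\beta>D_2$. For all small $s$ we have $u\ge\alpha s$, $e^{Bs}v\le\beta s$ and $R\le\min(Ds,D_2sy)$. The function $h(z)=\log\frac{1+\alpha z}{1+\beta z}$ is increasing, with $h(0)=0$ and $h'(0)>D_2$. Fix $\gamma,\eta>0$ such that $h(z)\ge(D_2+\gamma)z$ on $[0,\eta]$. Take $s_*$ so small that the preceding bounds hold for $s\le s_*$, and that $Ds_*\le D_2\eta$. Treating $sy\le\eta$ and $sy>\eta$ separately in \eqref{Gamma}, we obtain
\[
\Gamma_k\ge h(sy)-\min(Ds,D_2sy)\ge\gamma\min(sy,\eta).
\]

Now follow an orbit starting in $A$. Gap $i$ is only multiplied by stretching factors until the next firing of cluster $i$, at which it must exceed $u_i$. Thus $g_i(k)>e^{-BK}u_i$ for all $k$. In particular $y\ge\pp\ge g_{k-1}(k)$ is bounded away from zero. In both cases, then, $\Gamma_k\ge\gamma'$ for some $\gamma'>0$ that is independent of $k$ and of the orbit. It follows that
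\[
\sum_{k=1}^{mn}\log J_k\ge mn\gamma'+\sum_{i=1}^n\log\big(e^{-BK}u_i\big).
\]
Lemmas~\ref{lem:volume} and~\ref{lem:reduction} complete the proof.
\end{proof}

\begin{rem}
For $0<b<1/2$ the iPRC $Z(\pp)=\pp^2(1+b-\pp)$ is unimodal and skewed to the right. It violates \eqref{MS} and \eqref{AW}, because $Z'(0)+Z'(1)=2b-1$. By part (b), the PTC that it generates synchronizes every population almost surely, at every strength and for additive as well as non-additive pulses.
\end{rem}

\subsection{The opposite sign}

\begin{prop}\label{prop:converse}
Assume H1--H3 and $Z(1)<Z(0)$. There is $K_2>0$ such that the following holds for both reset rules and all $N\ge2$. If each single oscillator has pulse strength $\eps\le K_2/N$, and all $N$ initial gaps exceed $1/(2N)$, then no absorption ever occurs.
\end{prop}

\begin{proof}
By H3 we can choose $K_2<\bar s$ such that $2BK_2e^{BK_2}<1$ and $v(\eps)>e^{BK_2}u(\eps)$ for all $\eps\le K_2$. Suppose that there is no absorption before firing $k$. If $k\le N$, then \eqref{update} gives
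\[
g_k(k)\ge e^{-BK_2}g_k(1)>BK_2/N\ge u(\eps).
\]
If $k>N$, gap $k$ gained $r(\eps)$ at firing $k-N$ and $v(\eps)-r(\eps)$ at firing $k-N+1$. Hence $g_k(k)\ge e^{-BK_2}v(\eps)>u(\eps)$. In both cases firing $k$ causes no absorption.
\end{proof}

For $\Delta\ne0$ and weak total coupling, almost sure condensation of large populations is thus equivalent to \eqref{jump}.

\section{Condensation of networks of IF oscillators}\label{sec:IF}

We now apply the results to the models of Sec.~\ref{subsec:IF}, and use these models to show that the bounds are sharp.

\subsection{Arbitrary coupling strength}

\begin{cor}\label{cor:IF}
Consider IF oscillators with $F$ positive and $C^2$, and with $F(\xbo)<F(\xon)$. The conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:additive} hold without any restriction on the pulse strengths, with $C$ depending only on $(F,\xon,\xbo)$.
\end{cor}

\begin{proof}
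Suppose that $n\ge2$ clusters remain. Between two of its firings, the weakest cluster receives pulses of total strength at least $K/2$ without being absorbed. Hence $K<2(\xbo-\xon)$. Apply Theorem~\ref{thm:main} with this value of $K_0$, using \eqref{Fjump}.
\end{proof}

For the quadratic model $F(x)=S+x^2$ with $S>0$, the hypothesis reads $\xon+\xbo<0$. This is the first of the two conditions in \cite[Sec.~4]{AW}. By itself it forces condensation under additive pulses of any strength.

For non-additive pulses, Corollary~\ref{cor:IF} bounds the number of final clusters by a constant, so that $K=O(\eps)$. If $F$ is $C^3$, Theorem~\ref{thm:constant} then gives $n\le1+D/\Delta$ almost surely for small $\eps$, because $n$ is an integer.

\subsection{Sharpness of the bounds}

Our examples are built in the averaged system. For cluster sizes $M_1,\dots,M_n$ this is
\begin{equation}\label{averaged}
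\dot\theta_i=\Omega_i(\theta)\equiv\sum_{j\ne i}M_j\,Z\big((\theta_i-\theta_j)\bmod1\big).
\end{equation}
A \emph{stable locked state} is a configuration of distinct phases at which all $\Omega_i$ are equal, and at which the linearization modulo rotations has only eigenvalues with negative real part.

\begin{lem}\label{lem:averaging}
Let the PTC be generated by a smooth $Z$, and let \eqref{averaged} have a stable locked state. Consider $N=\sum_iM_i$ oscillators with additive pulses and plain reset. For all sufficiently small $\eps$, there is a nonempty open set of initial conditions with final cluster sizes $M_1,\dots,M_n$. The same holds with self-pulse if $Z(0)=0$ or if all $M_i$ are equal.
\end{lem}

\begin{proof}
Let $V$ be the vector field induced by \eqref{averaged} on $\Sigma_n$, and let $g^*$ be the locked state. Since $\ka_s(\pp)=\pp+sZ(\pp)+O(s^2)$, a round of $n$ firings acts near $g^*$ as $g\mapsto g+\eps V(g)+O(\eps^2)$. Self-pulse adds $M_iZ(0)$ to $\Omega_i$, which leaves $V$ unchanged in the stated cases.

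Choose a quadratic Lyapunov function $Q$ at $g^*$ and a small closed ellipsoid $U=\{Q\le Q_0\}\subset\Sigma_n$ on which $\nabla Q\cdot V\le-cQ$, with $c>0$. After one round from $U$, the value of $Q$ is at most $(1-c\eps)Q_0+O(\eps^2)$. For small $\eps$ the set $U$ is therefore invariant, and no absorption occurs from it.

Rotate the locked state so that no phase is $0$, and place $M_i$ oscillators at distinct phases within $\eps^2$ of its $i$th point. When the first member of a group fires, the others are within $O(\eps^2)$ of threshold. They are absorbed, since $u(\eps)\sim Z(1)\eps$. After one round the groups are clusters, and their gap vector is $g^*+O(\eps)\in U$.
\end{proof}

\begin{thm}\label{thm:sharp}
Fix $z_0\ge0$. For all large $N$ there are smooth iPRCs $Z_N$, positive on $(0,1]$ and bounded in $C^2$ uniformly in $N$, with
\[
Z_N(0)=z_0,\qquad Z_N(1)=z_0+1,\qquad Z_N'(\pp)+Z_N'(1-\pp)\equiv2,
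\]
that have the following property. For the generated PTC, plain reset and additive pulses with $\eps$ sufficiently small (depending on $N$), a nonempty open set of initial conditions of $N$ oscillators ends with more than $\sqrt N$ clusters.
\end{thm}

The constant of Theorem~\ref{thm:main} is uniform over this family, so the exponent $1/2$ in the bound on $n$ cannot be lowered. For $z_0>0$ the examples are IF networks. For $z_0=0$ they are also self-pulse networks, and the bound $n\le\sqrt{CN}$ is attained up to a constant factor.

\begin{proof}
Put $p=\lceil\sqrt N\rceil$, $M=\lfloor(N-p)/3\rfloor$ and $M'=N-p-M=2M+O(1)$. We construct a stable locked state with two large clusters, of sizes $M'$ and $M$, and $p$ single oscillators. Phases are measured relative to the cluster of size $M'$. The other large cluster is at $w$ and the single oscillators are at $y_1,\dots,y_p$, with locked values
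\[
w^*=\frac14,\qquad y_l^*=\frac1{10}+\frac{l}{100(p+1)} .
\]

\emph{The iPRC.} We define $Z=Z_N$ on $[0,\frac12]$ and extend it by
\[
Z(1-\pp)=Z(\pp)+1-2\pp,
\]
which gives $Z'(\pp)+Z'(1-\pp)=2$. With $\omega=200\pi(p+1)$ and $\sigma=3p/M'$, prescribe
\[
Z(\pp)=
\begin{cases}
z_0+\pp&\text{on }[0,\,0.01],\\
\lambda(\pp)-\dfrac{\lambda'+\sigma}{\omega}\sin\big(\omega(\pp-0.1)\big)&\text{on }[0.10,\,0.11],\\
2\pp-\frac15&\text{on }[0.14,\,0.15],\\
b-4(\pp-\frac14)&\text{on }[0.24,\,0.26],\\
\pp&\text{on }[0.49,\,0.5].
\end{cases}
\]
The number $b$ and the affine function $\lambda$ are chosen below. Note that $Z(y_l^*)=\lambda(y_l^*)$ and $Z'(y_l^*)=-\sigma$, and that $Z=\frac45$ on $[0.85,0.86]$.

Near the proposed state, the velocities \eqref{averaged} of the cluster of size $M'$, the cluster of size $M$ and the $l$th single oscillator are
\begin{align*}
\Omega_{\mathrm I}&=M\big(b+\tfrac12-6(w-\tfrac14)\big)+\sum_k\big(Z(y_k)+1-2y_k\big),\\
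\Omega_{\mathrm{II}}&=M'\big(b-4(w-\tfrac14)\big)+\sum_k\big(2(w-y_k)-\tfrac15\big),\\
\Omega_l&=M'Z(y_l)+\tfrac45M+(p-1)z_0+(p-l)+\sum_k(y_l-y_k).
\end{align*}

\emph{Locking.} We require all velocities to equal a number $\Omega$ at $(w^*,y^*)$. The last two lines then give
\[
b=\frac{\Omega-e}{M'},\qquad \lambda(y_l^*)=\frac{\Omega-\frac45M-e_l}{M'} .
\]
Here $e$ and $e_l$ are $O(p)$ and independent of $\Omega$, and $e_l$ is affine in $l$ with bounded slope. The second formula thus defines an affine function $\lambda$ with $\lambda'=O(p/N)$. The condition $\Omega_{\mathrm I}=\Omega$ becomes
\[
\Big(1-\frac{M+p}{M'}\Big)\Omega=\frac M2+O(p),
\]
with right side independent of $\Omega$. Its solution is $\Omega=M+O(p)$. Hence $b=\frac12+O(p/N)$ and $\lambda=\frac1{10}+O(p/N)$.

The oscillating piece has second derivative at most $|\lambda'+\sigma|\,\omega=O(p^2/N)=O(1)$ in absolute value. For large $N$, all five formulas are therefore bounded in $C^2$, and positive for $\pp>0$, on fixed neighbourhoods of their intervals. Join them to the constant $1$ with a fixed partition of unity. This gives a smooth $Z_N$ with the stated bounds.

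\emph{Stability.} Let $\xi$ and $\eta_l$ be the perturbations of $w$ and $y_l$, and let $\bar\eta$ be the mean of the $\eta_l$. Linearizing $\dot w=\Omega_{\mathrm{II}}-\Omega_{\mathrm I}$ and $\dot y_l=\Omega_l-\Omega_{\mathrm I}$, and using $\sigma M'=3p$, we find
\[
\dot\xi=(6M-4M'+2p)\,\xi+\sigma p\,\bar\eta,\qquad
\dot\eta_l=6M\xi-2p\,\eta_l+(1+\sigma)p\,\bar\eta .
\]
The deviations $\eta_l-\bar\eta$ decay at rate $2p$. Since $\sigma p=O(1)$, the pair $(\xi,\bar\eta)$ evolves with the matrix
\[
\begin{pmatrix}-2M+O(p)&O(1)\\ 6M&-p+O(1)\end{pmatrix}.
\]
For large $N$ its trace is negative and its determinant $2Mp+O(N)$ is positive. The locked state is stable, and Lemma~\ref{lem:averaging} gives $p+2$ final clusters.
\end{proof}

\begin{prop}\label{prop:constant}
For every integer $n\ge2$ and every $\tau>0$ there is a smooth positive $Z$, with $\Delta>0$ and $1+D/\Delta<n+\tau$, that has the following property. For the generated PTC, either reset rule, any multiple $N$ of $n$, and additive pulses with $\eps$ sufficiently small, a nonempty open set of initial conditions ends with $n$ clusters of equal size. For these initial conditions $\neff=n$.
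\end{prop}

\begin{proof}
For small $\eta>0$ let $\chi$ be a smooth probability density supported in $[\frac1n-\eta,\frac1n]$. Define $Z$ by
\[
Z(0)=1,\qquad Z'(x)=-\eta+\int_x^1(t-x)\chi(t)\,dt .
\]
Then $Z$ is positive and $Z'''=\chi$. As $\eta\to0$ we have $\Delta\to1/(2n^2)$ and $D\to(n-1)/(2n^2)$, so $1+D/\Delta\to n$.

By symmetry, $n$ equally spaced clusters of size $N/n$ form a locked state. Since $Z'(j/n)=-\eta$ for $1\le j<n$, the linearization of \eqref{averaged} is $\dot\xi_i=-\eta\frac Nn\sum_j(\xi_i-\xi_j)$. The state is stable, and Lemma~\ref{lem:averaging} applies.
\end{proof}

For $N=n$ no absorption takes place in this example, so it also covers non-additive pulses.

\section{Summary and Discussion}\label{sec:discussion}

For identical oscillators with all-to-all pulse coupling and a regular, order-preserving response, the formation of large clusters is governed by two values of the iPRC. If $Z(1)>Z(0)$ and the total coupling is bounded, almost every initial condition condenses, whatever the shape of $Z$ in between. If $Z(1)<Z(0)$ and the total coupling is weak, an open set of initial conditions never forms a cluster. The pointwise conditions of \cite{MS,AW} are therefore not needed for condensation. Some condition on the shape is needed to reach a single cluster, as the examples of Sec.~\ref{sec:IF} show. For additive pulses \eqref{AW} is not sufficient, whereas \eqref{synccond} is sufficient for generated PTCs with self-pulse and weak coupling.

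One quantitative point remains open. With plain reset and $Z(0)>0$, we obtain a cluster of size at least a constant times $N/\log N$, and we do not know whether the logarithm can be removed. It enters only in Step~3 of the proof of Proposition~\ref{prop:key}, through runs of clusters whose sizes grow geometrically.

The borderline case $Z(0)=Z(1)$ is not covered. It contains both linear charging~\cite{OK} and responses that vanish at threshold and at reset~\cite{LY}, and these behave quite differently from each other. Our proofs also rely on the preservation of the cyclic order of the oscillators, so they do not apply as they stand to networks that are not fully connected.

\end{document}
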